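# Peel and Split: A Short Proof of the 0.74-Approximation for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov, Yaroslavtsev and Avdiukhin (AAAI'21) proved that the Cohen-Addad et al. (CKMM) objective for hierarchical clustering has a polynomial-time 0.74-approximation. Their proof combines a Lasserre-hierarchy algorithm for Balanced Max-2-Sat with the minimization of a ratio in five parameters. We give a short, self-contained proof which needs neither ingredient and yields the better factor 3/4. The key observation is that, once points of high degree are removed, two random pairs often have the same lowest common ancestor in any good tree. We also give a separate short proof that the original algorithm B2SAT&C achieves its stated factor.

## 1 Introduction

Hierarchical clustering organizes a dataset, such as a collection of image or word embeddings, into a tree of nested clusters. Since the work of Dasgupta (2016), algorithms for this task have been compared through explicit objectives. In this paper we consider the distance-based objective of Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu (2019), which rewards a tree for separating distant points while their cluster is still large.

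A random tree gives a 2/3-approximation for this objective. Charikar, Chatziafratis and Niazadeh (2019) obtained 0.667078 by peeling off points of high degree and then applying Max-Cut, and Rahgoshay and Salavatipour (2021) refined that approach to 0.716. To our knowledge, the best previous factor is
$$\gamma=\frac{4/3}{1+\frac{3}{4\cdot 0.94}}=0.7416\ldots,$$
which is the main theorem of Naumov, Yaroslavtsev and Avdiukhin (2021).

Their proof has two heavy parts. It imports the Balanced Max-2-Sat algorithm of Austrin, Benabbas and Georgiou (2016), which rests on the Lasserre hierarchy and a numerically evaluated rounding constant. It then bounds the approximation factor by a function of five parameters of the optimal tree, and minimizes this function through a monotonicity lemma and a three-case analysis. We show that both parts can be removed.

### 1.1 Preliminaries

**Distances.** The input is a set $V$ of $n$ points with symmetric weights $d_{uv}\ge 0$ on pairs of distinct points. No triangle inequality is assumed. We write $d(U)$ for the total weight of the pairs inside $U$, and set $D=d(V)$ and $\deg(v)=\sum_{u\ne v}d_{uv}$.

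**Objective.** Let $\mathcal T$ be a rooted binary tree with leaf set $V$. A *cluster* is the set of leaves under a node, and $\mathrm{LCA}_{\mathcal T}(u,v)$ is the smallest cluster containing $u$ and $v$.

**Definition 1.1.** The CKMM objective is
$$Q(\mathcal T)=\sum_{\{u,v\}}d_{uv}\,|\mathrm{LCA}_{\mathcal T}(u,v)|.$$
Its maximum over binary trees is denoted $\mathrm{OPT}(V)$.

As in Naumov et al., guarantees for randomized algorithms are in expectation.

**Random trees.** The tree $\mathrm{Random}(U)$ splits off the points of $U$ one at a time, in uniformly random order. A third point lies outside $\mathrm{LCA}(u,v)$ exactly when it precedes both $u$ and $v$. This gives the standard identity
$$\mathbb E\,|\mathrm{LCA}(u,v)|=2+\tfrac23(|U|-2)=\tfrac23(|U|+1).\tag{1}$$

### 1.2 Our Contributions

**A self-contained proof with factor 3/4.** In Section 2 we give an algorithm Peel&Split with approximation factor $3/4>\gamma$. Its analysis consists of four short lemmas. It uses no earlier approximation theorem, only the fact that a basic semidefinite program can be solved to fixed accuracy in polynomial time.

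**A short analysis of B2SAT&C.** Naumov et al. state their theorem for a specific algorithm. In Section 3 we also recover this exact statement, with one inequality about a single pair of points in place of the five-parameter minimization. The two proofs are independent of each other.

## 2 Peel&Split: A 3/4-Approximation for the CKMM Objective

The algorithm removes points of high degree for as long as any exist. It then chooses one split of the remaining points and finishes at random.

For $s\in\{\pm1\}^V$, let $\mathrm{Split}(s)$ be the tree which separates the points by sign at the root and applies $\mathrm{Random}$ to each side. If all signs agree, it is $\mathrm{Random}(V)$.

To choose $s$, draw a pair $\{u,v\}$ with probability $d_{uv}/D$ and an independent uniform point $z\in V$. For a symmetric matrix $X$ define
$$\Lambda(X)=\mathbb E\Big[\tfrac12(X_{uz}+X_{vz})-X_{uv}\Big].$$
We will see that $\Lambda(ss^\top)$ measures the advantage of $\mathrm{Split}(s)$ over a random tree. The terms involving $z$ account for the sizes of the two sides, so no balance constraint is needed. Call $X$ *feasible* if it is positive semidefinite with unit diagonal.

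> **Algorithm 1: Peel&Split$(V)$.** Here $n$, $D$, $\deg$ and $\Lambda$ refer to the current set $V$.
>
> 1. If $n=1$, return a leaf.
> 2. If some $v$ has $\deg(v)\ge 3D/n$, return the tree whose root has children $v$ and Peel&Split$(V\setminus\{v\})$.
> 3. Find a feasible $X$ which maximizes $\Lambda(X)$ up to additive error $0.02$.
> 4. Sample $g\sim\mathcal N(0,X/2)$. Given $g$, independently set each $s_v=1$ with probability $(1+\sin g_v)/2$, and $s_v=-1$ otherwise.
> 5. Return the better of $\mathrm{Split}(s)$ and $\mathrm{Random}(V)$.

**Theorem 2.1** (Proof in Appendix A). *Algorithm 1 runs in polynomial time and returns a tree $\mathcal T$ with $\mathbb E\,Q(\mathcal T)\ge\frac34\,\mathrm{OPT}(V)$.*

The plan of peeling, cutting once and finishing at random is due to Charikar et al. (2019). We depart from them in recomputing the threshold at every step, in maximizing $\Lambda$ instead of the cut, and in the analysis. Our induction for Step 2 is in the spirit of the local-ratio method (Bar-Yehuda and Even, 1985). Step 4 is an RPR² rounding (Feige and Langberg, 2006), a type of rounding applied to general quadratic forms by Charikar and Wirth (2004). The Gaussian calculation behind it is the one used for random Fourier features (Rahimi and Recht, 2007).

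## 3 B2SAT&C: A Short Analysis of the Original Algorithm

The algorithm of Naumov et al. has two subroutines.

**Balanced Max-2-Sat.** Let $\mathrm{cov}(S)$ be the fraction of the total weight on pairs with at least one endpoint in $S$. The first subroutine returns a partition $(S,T)$ of $V$ whose sizes differ by at most one, such that
$$\mathbb E\,\mathrm{cov}(S)\ \ge\ \alpha\max_{|S'|=\lceil n/2\rceil}\mathrm{cov}(S'),\qquad \alpha=0.94.\tag{2}$$
It comes from Theorem 1.2 of Austrin et al. (2016): weighted Max-2-Sat with exactly half of the variables true has a randomized polynomial-time 0.94-approximation. One applies this to the clauses $x_u\vee x_v$ with weights $d_{uv}$, adding an unused variable if $n$ is odd.

**Recursive bisection.** The second subroutine, $\mathrm{Bisect}(U)$, splits $U$ into parts of sizes $\lfloor |U|/2\rfloor$ and $\lceil |U|/2\rceil$ and recurses. As in the original analysis, each split need only cut as much weight as a uniformly random split of these sizes cuts on average.

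B2SAT&C returns the best of three trees:

- $\mathcal O_1$ splits off points one at a time, first those of $S$ and then those of $T$, each set in random order.
- $\mathcal O_2$ joins $\mathrm{Bisect}(S)$ and $\mathrm{Bisect}(T)$ at the root.
- $\mathcal O_3$ is $\mathrm{Bisect}(V)$.

**Theorem 3.1** (Naumov et al., 2021; new proof in Appendix B). *B2SAT&C returns a tree $\mathcal T$ with $\mathbb E\,Q(\mathcal T)\ge\gamma\,\mathrm{OPT}(V)$, where $\gamma=\frac{4/3}{1+3/(4\alpha)}\ge0.74$.*

## 4 Conclusion and Future Work

A degree threshold and one basic semidefinite program suffice to approximate the CKMM objective within 3/4. We did not optimize the constants. The problem is hard to approximate within some constant under the Unique Games Conjecture (Chatziafratis, Gupta and Lee, 2020), and it would be interesting to determine the best achievable factor.

## Appendix A. A 3/4-Approximation for the CKMM Objective

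### A.1 Notation and Proof Outline

If $D=0$, every tree is optimal, so assume $D>0$. Normalize the objective as $f(\mathcal T)=Q(\mathcal T)/(nD)$. A *random pair* $p=\{u,v\}$ is always drawn with probability $d_{uv}/D$, so that $f(\mathcal T)=\mathbb E\,|\mathrm{LCA}_{\mathcal T}(p)|/n$.

Fix an optimal tree $\mathcal T^*$ and write
$$L(p)=\mathrm{LCA}_{\mathcal T^*}(p),\qquad \ell(p)=1-\frac{|L(p)|}{n},\qquad \varepsilon=\mathbb E\,\ell(p)=1-f(\mathcal T^*).$$

Three properties of $\Lambda$ follow directly from its definition:

- It is linear.
- Raising diagonal entries cannot decrease it, because $u\neq v$.
- Changing every entry by at most $\delta$ changes it by at most $2\delta$.

For a vector $y$ whose coordinates have average $\bar y$,
$$\Lambda(yy^\top)=\mathbb E\,\lambda_y(u,v),\qquad\text{where}\quad \lambda_y(u,v)=\tfrac12\,\bar y\,(y_u+y_v)-y_uy_v.\tag{3}$$

Lemma A.1 pays for peeling, and Lemma A.2 relates the value of a split to $\Lambda$. Lemma A.3 shows that small degrees and small $\varepsilon$ force the maximum of $\Lambda$ to be large. Lemma A.4 shows that rounding keeps enough of this value.

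### A.2 Auxiliary lemmas

**Lemma A.1.** *For every $v\in V$, $\ \mathrm{OPT}(V)\le \mathrm{OPT}(V\setminus\{v\})+n\deg(v)+D$.*

**Proof.** The pairs containing $v$ contribute at most $n\deg(v)$ to $Q(\mathcal T^*)$. Delete the leaf $v$ and suppress its parent. The result is a binary tree on $V\setminus\{v\}$ in which the LCA of each remaining pair has lost at most one point. ∎

**Lemma A.2.** *For every $s\in\{\pm1\}^V$, $\ \mathbb E f(\mathrm{Split}(s))\ge\frac23+\frac13\Lambda(ss^\top)$.*

**Proof.** By (3), it suffices to show $\mathbb E|\mathrm{LCA}(u,v)|/n\ge(2+\lambda_s(u,v))/3$ for each pair. If $s_u\ne s_v$, both sides equal $1$. If $s_u=s_v$, the side containing the pair has $n(1+s_u\bar s)/2=n(2+\lambda_s(u,v))/2$ points, and (1) applies. ∎

**Lemma A.3.** *If all degrees are at most $3D/n$, then some feasible $X$ has $\Lambda(X)\ge1-8\varepsilon$.*

**Proof.** Draw independent random pairs $p$ and $p'$. There are $n\ell(p)$ points outside $L(p)$, and each belongs to $p'$ with probability at most $3/n$. Hence
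$$\Pr[p'\not\subseteq L(p)]\le3\varepsilon,$$
and the same holds with $p$ and $p'$ exchanged. If $p'\subseteq L(p)$ and $p\subseteq L(p')$, then $L(p)=L(p')$ by minimality. So $L(p)=L(p')$ with probability at least $1-6\varepsilon$. Fixing the best outcome of $p'$ gives a cluster $K=L(p')$ with
$$\Pr[L(p)=K]\ge1-6\varepsilon.$$

Let $A$ and $B$ be the children of $K$. Define $y\in[-1,1]^V$ to be $1$ on $A$, $-1$ on $B$, and
$$\theta=\frac{|A|-|B|}{n+|K|}$$
outside $K$. Then $n\bar y=\theta(n+|K|)+\theta(n-|K|)$, so $\bar y=2\theta$ and $\lambda_y(u,v)=\theta(y_u+y_v)-y_uy_v$. There are three kinds of pairs.

- A pair between $A$ and $B$ has $\lambda_y=1$. These are exactly the pairs with $L(p)=K$.
- A pair with an endpoint outside $K$ has $\lambda_y=\theta^2\ge0$.
- A pair $p$ inside $A$ has $\lambda_y=\bar y-1\ge-2(1-|A|/n)\ge-2\ell(p)$, since $y\ge-1$ outside $A$ and $L(p)\subseteq A$. Symmetrically, $\lambda_y\geq-2\ell(p)$ inside $B$.

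By (3), $\Lambda(yy^\top)\ge(1-6\varepsilon)-2\varepsilon$. Raising the diagonal entries of $yy^\top$ to $1$ gives the required matrix. ∎

**Lemma A.4.** *For feasible $X$, the signs drawn in Step 4 satisfy*
$$\mathbb E\,\Lambda(ss^\top)\ge e^{-1/2}\big(\tfrac12\Lambda(X)-0.044\big).$$

**Proof.** A centered Gaussian $G$ satisfies $\mathbb E\cos G=e^{-\mathrm{Var}(G)/2}$, and $g_u\pm g_v$ has variance $1\pm X_{uv}$. So for $u\ne v$,
$$\mathbb E[s_us_v]=\mathbb E[\sin g_u\sin g_v]=\tfrac12\,\mathbb E\big[\cos(g_u-g_v)-\cos(g_u+g_v)\big]=e^{-1/2}\sinh(X_{uv}/2).$$
Let $H$ be the matrix with entries $\sinh(X_{uv}/2)$. Then $\mathbb E[ss^\top]$ agrees with $e^{-1/2}H$ off the diagonal and exceeds it on the diagonal, so $\mathbb E\,\Lambda(ss^\top)\ge e^{-1/2}\Lambda(H)$. Since $|X_{uv}|\le1$, the entries of $H$ and $X/2$ differ by at most $\sinh\frac12-\frac12<0.022$. Hence $\Lambda(H)\ge\frac12\Lambda(X)-0.044$. ∎

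### A.3 Proof of the main theorem

**Proof of Theorem 2.1.** We use induction on $n$. The case $D=0$, which includes $n=1$, is trivial.

Suppose Step 2 peels off $v$, so that $D\le\frac13n\deg(v)$. The pairs containing $v$ contribute exactly $n\deg(v)$ to the output. By induction and Lemma A.1,
$$\mathbb E\,Q(\mathcal T)\ \ge\ n\deg(v)+\tfrac34\mathrm{OPT}(V\setminus\{v\})\ \ge\ \tfrac34\big(n\deg(v)+D+\mathrm{OPT}(V\setminus\{v\})\big)\ \ge\ \tfrac34\mathrm{OPT}(V).$$

Otherwise all degrees are below $3D/n$, and we must show $\mathbb Ef(\mathcal T)\ge\frac34(1-\varepsilon)$. If $\varepsilon\ge\frac19$, this target is at most $\frac23$, and $\mathrm{Random}(V)$ reaches it by (1).

If $\varepsilon<\frac19$, Step 3 finds $X$ with $\Lambda(X)\ge0.98-8\varepsilon$ by Lemma A.3. Since $e^{-1/2}>\frac9{16}$ and $0.446>\frac49$, Lemma A.4 gives
$$\mathbb E\,\Lambda(ss^\top)\ \ge\ e^{-1/2}(0.446-4\varepsilon)\ \ge\ \tfrac14(1-9\varepsilon).$$
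By Lemma A.2,
$$\mathbb Ef(\mathrm{Split}(s))\ \ge\ \tfrac23+\tfrac1{12}(1-9\varepsilon)\ =\ \tfrac34(1-\varepsilon).$$

The algorithm peels fewer than $n$ points and solves at most one semidefinite program, of order at most $n$ and to constant accuracy. It therefore runs in polynomial time. The gap between $0.446$ and $\frac49$ leaves room to carry out Step 4 in finite precision. ∎

## Appendix B. Analysis of B2SAT&C

We keep the notation $f$, $\ell$ and $\varepsilon$ of Section A.1, but use none of the lemmas of Appendix A.

### B.1 Auxiliary lemmas

The first lemma appears in Naumov et al. The proof below treats both parities at once.

**Lemma B.1.** *$Q(\mathrm{Bisect}(U))\ge\frac23|U|\,d(U)$.*

**Proof.** We use induction on $m=|U|$ and may assume $d(U)>0$. Let the parts have sizes $a\le b\le a+1$. A random split separates a given pair with probability $\frac{2ab}{m(m-1)}\ge\frac bm$, so the first split cuts a fraction $q\ge b/m$ of the weight. Therefore
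$$\frac{Q(\mathrm{Bisect}(U))}{d(U)}\ \ge\ qm+(1-q)\frac{2a}3\ \ge\ b+\frac{2a^2}{3m}\ =\ \frac{2m}3+\frac{b(b-a)}{3m}\ \ge\ \frac{2m}{3}.\qquad∎$$

The next lemma replaces the five-parameter minimization. Its random set is the one used by Naumov et al., following Ahmadian et al. (2020). The new step is to charge each uncovered pair to its own loss $\ell(p)$.

**Lemma B.2.** *Some set $S'$ of size $\lceil n/2\rceil$ has $\mathrm{cov}(S')\ge1-2\varepsilon$.*

**Proof.** Take a minimal cluster of $\mathcal T^*$ with more than $n/2$ points. Its children $A$ and $B$ have at most $n/2$ points each. Let $R$ consist of $A$ and a uniformly random set of $\lfloor n/2\rfloor-|A|$ points of $B$. We claim that every fixed pair $p$ satisfies
$$\Pr[p\subseteq R]\le2\ell(p).$$
If $p\not\subseteq A\cup B$, the left side is $0$. If $p$ lies inside $A$ or inside $B$, the right side is at least $1$. If $p$ joins $A$ and $B$, then
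$$\Pr[p\subseteq R]\le\frac{n/2-|A|}{|B|}\le\frac{n-|A|-|B|}{n/2}=2\ell(p).$$
The second inequality adds $n/2-|B|\ge0$ to the numerator and denominator of a fraction which is at most $1$.

Averaging the claim over a random pair gives $\mathbb E\,d(R)/D\le2\varepsilon$. Take $S'=V\setminus R$ for the best outcome of $R$. ∎

### B.2 Proof of Theorem 3.1

Fix the partition $(S,T)$, and let $\sigma=|S|$ and $\tau=|T|$. The table gives lower bounds on the expected contribution to $Q$ of each class of pairs, per unit of the total weight of that class. The $\mathcal O_1$ column follows from (1) and from the uniform position of each point of $S$ within $S$. The $\mathcal O_2$ column follows from Lemma B.1.

| Pairs | $\mathcal O_1$ | $\mathcal O_2$ | Average with weights $\frac89,\frac19$ |
|---|---|---|---|
| inside $S$ | $\tau+\frac23(\sigma+1)$ | $\frac23\sigma$ | $\frac79n+\frac19(\tau-\sigma)+\frac{16}{27}$ |
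| between $S$ and $T$ | $\tau+\frac12(\sigma+1)$ | $n$ | $\frac79n+\frac29(\tau-\sigma)+\frac49$ |
| inside $T$ | $\frac23(\tau+1)$ | $\frac23\tau$ | $\frac13n+\frac13(\tau-\sigma)+\frac{16}{27}$ |

Since $|\tau-\sigma|\le1$, the last column is at least $\frac79n$ for pairs meeting $S$ and at least $\frac13n$ for the others. Put $F=f(\mathcal T^*)=1-\varepsilon$. By (2) and Lemma B.2,
$$\mathbb Ef(\mathcal T)\ \ge\ \tfrac13+\tfrac49\,\mathbb E\,\mathrm{cov}(S)\ \ge\ \tfrac13+\tfrac49\alpha(2F-1).\tag{4}$$

Let $F_0=\frac12\big(1+\frac3{4\alpha}\big)$, so that $\gamma F_0=\frac23$. If $F\le F_0$, Lemma B.1 gives $f(\mathcal O_3)\ge\frac23\ge\gamma F$. If $F>F_0$, the right side of (4) equals $\gamma F_0+\frac89\alpha(F-F_0)$, which is at least $\gamma F$ because $\frac89\alpha>0.83>\gamma$. ∎
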